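# Side Information and Invariant Margins: A Sample-Size Threshold for Semi-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Semi-DP framework of Cho and Awan protects individuals among the databases that agree with an exactly published statistic. When that statistic consists of the one-way margins of $p$ features, at most $p+1$ changes suffice to exchange a person's record for any other feasible one. Cho and Awan suggest refining adjacency to handle adversaries with side information. We determine the cost of doing so when the side information is an arbitrary list of candidate records for each person.

Suppose that at least $9\log_2 n$ features have no level holding more than two thirds of the $n$ records. Then any mechanism that protects each individual with tradeoff function $f$ against all such lists makes *every two* conforming databases $f\circ f$-indistinguishable. For marginal counts within a factor of two of one another, and a fixed pure or Gaussian privacy parameter, we also locate the sample size at which consistent release becomes possible. It is $p^{(1/2+o(1))(k-1)p}$ for $p\to\infty$ features with a fixed number $k$ of levels, and $2^{\Theta(k)}$ for a $k\times k$ table.

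## 1. Introduction

Statistical agencies often publish some counts exactly and protect the rest with differential privacy (DP; Dwork et al., 2006). The exact counts, called invariants, rule out most databases, so the usual comparison between databases that differ in one record may no longer be available. Cho and Awan (2024) address this with Semi-DP, which compares nearby databases that share the invariant. For one-way margins their results are encouraging. Only $p+1$ records need to change, and the noise added to a cell of a two-way table does not grow with the table.

Ordinary DP continues to protect a person whatever the adversary knows about each of the other records. In their concluding section, Cho and Awan observe that Semi-DP lacks this property, since an adversary may be able to exclude the substitute records on which the guarantee relies. They name a refined notion of adjacency as a possible remedy.

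We show that, for balanced margins, any remedy that handles all such exclusions requires an enormous sample. Our adversary holds a separate list of candidates for each person, and lists of length two suffice. We do not ask a mechanism to hide anything that the lists and the margins already determine. Even so, below a threshold sample size, protecting one person forces the mechanism to hide the entire database.

### 1.1 Related Literature

Semi-DP originates in Awan and Vadhan (2023). Other treatments of invariants include Gao et al. (2022), Seeman et al. (2022) and Bailie et al. (2025).

The closest earlier work is that of Kifer and Machanavajjhala (2011, 2014). Their no-free-lunch theorem rules out utility against arbitrarily correlated beliefs, which can single out any two databases. Our side information concerns each person separately, so all dependence must come from the margins, and utility does return for large $n$. They also introduced the *induced neighbors* that we use. For two-way tables with known margins, their 2011 paper measures changes between tables, without identifying who moves, and obtains noise linear in the side length.

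He et al. (2014) generalize induced neighbors to Blowfish privacy. They give linear sensitivity bounds for a single margin, and for disjoint margins when secrets concern one attribute at a time. We treat several margins with whole records secret.

Induced neighbors correspond to minimal zero-sum sequences of vectors, which are known to be long in high dimension (Alon and Vu, 1997; Plagne and Tringali, 2015). One long sequence only shows that a particular pair of distant databases must be confused. We join *every* pair of conforming databases by a bounded number of steps, and we know of no earlier bound of this kind. Our sharp exponent uses the ill-conditioned matrices of Alon and Vu, which build on Håstad (1994).

### 1.2 Our Contributions

Call the margins *balanced* if all counts are within a factor of two of one another.

- **From one person to the whole database:** If $9\log_2 n$ features have no count above $2n/3$, protection at level $f$ against candidate lists implies $f^{\circ2}$-indistinguishability of all conforming databases (Theorem 6).

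- **A sharp threshold:** For balanced margins, a fixed number $k$ of levels and a fixed pure or Gaussian privacy parameter, the sample size needed for consistent release under this protection is $p^{(1/2+o(1))(k-1)p}$ (Corollary 9). The lower bound covers all mechanisms.

- **Two-way tables:** The $2\times2$ procedures of Cho and Awan withstand candidate lists at no cost (Proposition 10). For balanced $k\times k$ tables, the sample size needed is $2^{\Theta(k)}$ (Corollary 12).

### 1.3 Paper Organization

Section 2 fixes notation, and Section 3 formalizes side information. Section 4 treats many features, and Section 5 treats two-way tables. Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Preliminaries

A database $X=(X_1,\dots,X_n)$ consists of records $X_i\in[k]^p$, where $p,k\ge2$. Its contingency table is $\phi(X)\in\mathbb R^{k^p}$. The invariant $t$ lists the number of individuals at each level of each feature, and $\mathcal D_t$ is the set of databases with these margins. We call $t$ *balanced* if all $pk$ counts lie in $[N,2N]$, where $N$ is the smallest count. Every count then lies between $n/(2k)$ and $2n/3$.

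We use the tradeoff functions of Dong et al. (2022), oriented as in Cho and Awan. A tradeoff function $f:[0,1]\to[0,1]$ is convex, continuous and nondecreasing, with $f(\alpha)\le\alpha$. The relation $T(P,Q)\ge f$ means that
$$\mathbb E_Q\psi\ge f(\mathbb E_P\psi)\quad\text{for every test }\psi .$$
Chaining $c$ such relations gives the $c$-fold composition $f^{\circ c}$. Pure DP corresponds to $f_{\epsilon,0}(\alpha)=\max\{e^{-\epsilon}\alpha,\,1-e^{\epsilon}(1-\alpha)\}$, and Gaussian DP to $G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)-\mu)$.

Call $f$ *regular* if it is not the identity and $f(\alpha)>0$ for all $\alpha>0$. Both examples are regular when $\epsilon,\mu>0$.

**Definition 1** (Semi-DP: Cho and Awan, 2024). Given an adjacency function $A$ on $\mathcal D_t$, a mechanism $M$ is $(\mathcal D_t,A,f)$-DP if $T(M(X),M(Y))\ge f$ whenever $A(X,Y)=1$.

Cho and Awan declare two databases adjacent when their Hamming distance is at most $a(t)$. This *semi-adjacent parameter* is the least radius at which any two feasible values of any one record occur in an adjacent pair. They prove that $a(t)\le p+1$.

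We need one result from combinatorics.

**Lemma 2** (Alon and Vu, 1997). The largest absolute value of an entry of $H^{-1}$, over invertible matrices $H\in\{0,1\}^{b\times b}$, is $b^{(1/2+o(1))b}$ as $b\to\infty$.

## 3. Semi-DP with Side Information

### 3.1 Challenges Posed by Candidate Lists

**Example 1.** Three people have two binary features, and the margins report exactly one 1 in each feature. An adversary knows that their records lie in $\{00,11\}$, $\{10,00\}$ and $\{01,00\}$, respectively. Only the databases $(00,10,01)$ and $(11,00,00)$ remain. Nobody's record is determined, but learning one record would reveal all three.

The following definition asks that the property defining $a(t)$ survive such knowledge.

**Definition 3** (Robustness). A mechanism $M$ is *$f$-robust at $t$* if the following holds for every product of lists $L=L_1\times\dots\times L_n$ with $L_i\subseteq[k]^p$. Whenever $x$ and $y$ are values that record $i$ takes in $\mathcal D_t\cap L$, there exist $X,Y\in\mathcal D_t\cap L$ with
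$$X_i=x,\qquad Y_i=y,\qquad T(M(X),M(Y))\ge f .$$

The definition asks for only one pair of databases, and only for values that the adversary cannot already exclude. Without an invariant, it is exactly $f$-DP. If an adjacency function $A$ supplies such a pair for all $L$, $i$ and $x\neq y$, then every $(\mathcal D_t,A,f)$-DP mechanism is $f$-robust. Our lower bounds therefore cover every refinement of adjacency that handles all lists.

### 3.2 Induced Neighbors

**Definition 4.** Let $X,Y\in\mathcal D_t$. A set $J\subseteq[n]$ is *neutral* for $(X,Y)$ if the records indexed by $J$ have the same margins in $X$ and in $Y$. Distinct $X$ and $Y$ are *induced neighbors*, or simply *neighbors*, if $\{i:X_i\ne Y_i\}$ has no nonempty proper neutral subset. We write $\operatorname{diam}(t)$ for the diameter of the resulting graph on $\mathcal D_t$.

**Proposition 5.** A mechanism is $f$-robust at $t$ if and only if $T(M(X),M(Y))\ge f$ for all neighbors $X,Y$. In particular, if $\operatorname{diam}(t)\le c$, every $f$-robust mechanism satisfies
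$$T(M(X),M(Y))\ge f^{\circ c}\qquad\text{for all }X,Y\in\mathcal D_t. \tag{1}$$

Necessity follows from the two-candidate argument of Kifer and Machanavajjhala (2014). In the pure case, the neighbor condition is also necessary for Pufferfish privacy of individual records under product priors conditioned on $t$ (He et al., 2014, Theorem 4.5). Our lower bounds thus apply to that definition too.

## 4. The Threshold for Many Features

**Theorem 6.** Suppose that at least $9\log_2 n$ features have no count above $2n/3$, and $n\ge2$. Then every two databases in $\mathcal D_t$ have a common neighbor, which differs from each of them in all $n$ records. Hence (1) holds with $c=2$.

Under this hypothesis, two-element lists can raise the semi-adjacent parameter from at most $p+1$ to $n$, whatever the confidential database is. A $G_\mu$-robust mechanism satisfies $2\mu$-Gaussian DP for the replacement of the whole database by any other conforming one.

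The proof uses a few features to tie everyone's changes together, after which the other features can be rewritten freely. Each feature enlarges the tied group by a constant factor. Using features in blocks raises the gain to about $p^{(k-1)/2}$ per feature.

**Theorem 7.** Fix $k\ge2$ and $\gamma\in(0,1)$. For all sufficiently large $p$, every balanced $t$ with
$$n\le p^{(1-\gamma)(k-1)p/2}$$
satisfies $\operatorname{diam}(t)\le4\lceil2/\gamma\rceil$.

The next bound shows that this exponent is optimal.

**Proposition 8.** Let $m=p(k-1)$. For every $t$, neighbors differ in at most
$$g=k^{2p}(m+1)\binom{m}{k-1}^{p/2}\le k^{2p}(m+1)(ep)^{m/2}$$
records. Adding independent Laplace noise of scale $2g/\epsilon$ to each cell is $f_{\epsilon,0}$-robust and has expected $\ell_1$ error $2k^pg/\epsilon$.

Say that a sequence of margins *permits consistent release* if there are $f$-robust mechanisms with $\sup_{X\in\mathcal D_t}\mathbb E\Vert M(X)-\phi(X)\Vert_1=o(n)$.

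**Corollary 9.** Fix a regular $f$, $k\ge2$ and $\gamma\in(0,1)$, and let $p\to\infty$. Balanced margins permit consistent release if $n\ge p^{(1+\gamma)(k-1)p/2}$, and do not if $n\le p^{(1-\gamma)(k-1)p/2}$.

Below the threshold, the proof exhibits a single count involving two features that cannot be estimated with error $o(n)$. Under Semi-DP without side information, the same count can be released with error $O(p/\epsilon)$.

## 5. Application to Contingency Table Analysis

### 5.1 Small Tables

For the smallest table, the guarantees of Cho and Awan can be strengthened for free.

**Proposition 10.** If $p=k=2$, the tables of two neighbors differ by $0$ or $\pm(1,-1,-1,1)$.

This is the sensitivity space to which they calibrate. Their Gaussian mechanism, $K$-norm mechanism and odds-ratio test for $2\times2$ tables are therefore robust with unchanged parameters. Larger tables behave very differently.

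**Example 2.** In a $k\times k$ table, let $\ell_{2r-1}$ denote row $r$ and $\ell_{2r}$ column $r$. Let $\mathsf F_0=0,\mathsf F_1=1,\dots$ be the Fibonacci numbers. For $0\le j\le2k-2$, form a team of $\mathsf F_{j+1}$ people. Team $0$ starts in cell $(k,k)$, and team $j\ge1$ starts in the last cell of $\ell_j$. Move team $j$ to the cell where $\ell_{j+1}$ meets $\ell_{j+2}$.

The two databases are neighbors (Appendix A.7), and cell $(k,k)$ changes by $\mathsf F_{2k-1}-1$. For $k=10$, this moves 10,945 people and changes that cell by 4,180. The Gaussian mechanism of Cho and Awan uses $\ell_2$ sensitivity $2$. With nominal parameter $\mu$, its parameter on this pair is therefore at least $2090\mu$.

### 5.2 Large Tables

Example 2 concerns one pair of databases. A similar cascade connects all pairs.

**Theorem 11.** If $t$ is balanced and $n\le2^{k/50-17}$, then $\operatorname{diam}(t)\le36p$.

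**Corollary 12.** Fix a regular $f$ and $\gamma>0$, and let $k\to\infty$. Balanced margins of a $k\times k$ table permit consistent release if $n\ge(4+\gamma)^k$, and do not if $n\le2^{k/50-17}$.

These bounds also limit testing. A test of conditional level $\alpha$ given $t$ rejects with probability at most $\alpha$ at some database in $\mathcal D_t$. If it is $f_{\epsilon,0}$-robust and $\operatorname{diam}(t)\le c$, then by (1) it rejects with probability at most $e^{c\epsilon}\alpha$ at every database in $\mathcal D_t$. In the setting of Theorem 6, with $\epsilon=1$ and $\alpha=0.05$, the power stays below $0.37$ however strong the association is.

## 6. Conclusion and Discussion

For balanced one-way margins, the small noise of Semi-DP depends on limiting the adversary's knowledge. Below the thresholds found here, no choice of adjacency or mechanism gives both consistent release and protection against all candidate lists.

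Our lists are chosen in the worst case, so the results leave room for guarantees against restricted or random side information. Theorem 7 is asymptotic, and the constants in Theorem 11 are crude. We have not determined the base of the exponential for $k\times k$ tables, or the threshold when $p$ and $k$ grow together.

## Appendix A. Proofs

We repeatedly use the following fact. If $X,Y\in\mathcal D_t$ agree outside $S$ and $J\subseteq S$ is neutral, then $S\setminus J$ is neutral.

### A.1 Proof of Proposition 5

Let $X,Y$ be neighbors and take $L_i=\{X_i,Y_i\}$. Then $\mathcal D_t\cap L=\{X,Y\}$. Robustness, applied to an individual on whom they differ, gives $T(M(X),M(Y))\ge f$.

Conversely, let $X,Y\in\mathcal D_t\cap L$ with $X_i\ne Y_i$. Choose a minimal neutral subset $J$ of their disagreement set that contains $i$. It has no nonempty proper neutral subset, since either that subset or its complement in $J$ would contain $i$. Replacing $X$ by $Y$ on $J$ gives a neighbor of $X$ in $L$ whose $i$th record is $Y_i$.

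Chaining along a shortest path gives (1). ∎

### A.2 Proof of Theorem 6

Fix $X\in\mathcal D_t$ and a set $F$ of features. A nonempty set $S\subseteq[n]$ is *locked by $F$* if there is a *witness* $Z\in\mathcal D_t$ such that:

- $Z$ differs from $X$ only in entries belonging to individuals in $S$ and features in $F$;
- the only subsets of $S$ that are neutral for $(X,Z)$ are $\emptyset$ and $S$.

Being locked depends only on the values of $X$ in the features $F$. A singleton is locked, with witness $X$.

**Lemma 13.** Let $S$ be locked by $F$ with witness $Z$.

1. If $|S|\ge2$, every $W\in\mathcal D_t$ that agrees with $Z$ on $F$ and with $X$ outside $S$ is a neighbor of $X$, with disagreement set $S$.
2. If $|S|\ge2$, every $Y\in\mathcal D_t$ that agrees with $X$ on $F$ and outside $S$ is within two steps of $X$.
3. Let $S'\supseteq S$, and let $Z'\in\mathcal D_t$ agree with $X$ outside $S'$. Suppose that (a) every set neutral for $(X,Z')$ is neutral for $(X,Z)$, and (b) no nonempty subset of $S'\setminus S$ is neutral for $(X,Z')$. Then $S'$ is locked by the features in which $Z'$ differs from $X$.

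*Proof.* For part 1, a set neutral for $(X,W)$ is neutral for $(X,Z)$. So $S$ has no nonempty proper neutral subset. In particular no singleton in $S$ is neutral, so every record in $S$ changes.

For part 2, $S$ is also locked in $Y$, with a witness that agrees with $Z$ on $F$. By part 1, $Z$ is a neighbor of both $X$ and $Y$.

For part 3, let $J\subseteq S'$ be neutral for $(X,Z')$. By (a), $J\cap S$ is neutral for $(X,Z)$, so it is $\emptyset$ or $S$. After replacing $J$ by $S'\setminus J$ if necessary, $J$ avoids $S$. By (b), it is empty. ∎

**Lemma 14.** Let $S$ be locked by $F$, and put $C=[n]\setminus S$. Let $j\notin F$ be a feature with no count above $2n/3$.

1. There is $U\subseteq C$ with $|U|\ge\min(|S|,|C|)/3$ such that $S\cup U$ is locked by $F\cup\{j\}$.
2. If $|C|\le n/6$, there is a partition $C=C_0\cup C_1$ such that both $S\cup C_0$ and $S\cup C_1$ are locked by $F\cup\{j\}$.

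*Proof.* Divide the levels of feature $j$ into two *sides*, each holding at least $n/3$ individuals. If one level holds at least $n/3$, take it as a side. Otherwise, add levels until their total first reaches $n/3$.

Suppose that $U\subseteq C$ lies on one side and that $S$ has at least $|U|$ members on the other. In the witness, exchange the $j$th values of $U$ with those of $|U|$ such members. Condition (a) of Lemma 13 holds because feature $j$ was unused. Condition (b) holds because all members of $U$ leave the same side. So $S\cup U$ is locked.

For part 1, let $h=\min(|S|,|C|)\le n/2$. Cross-classify the individuals by membership in $S$ and by side. Every row and column of this $2\times2$ table sums to at least $2h/3$. If both diagonals contained an entry below $h/3$, those two entries would form a row or a column, which is impossible. So one diagonal has both entries at least $h/3$, and it supplies $U$.

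For part 2, split $C$ by side. Each side contains at least $n/3-|C|\ge|C|$ members of $S$. ∎

*Proof of Theorem 6.* Start from a singleton and apply Lemma 14(1) repeatedly. Each feature multiplies $|S|$ by at least $4/3$ until $|S|\ge n/2$. After that, each multiplies $|C|$ by at most $2/3$. Thus $[n]$ is locked after at most
$$\log_{4/3}(n/2)+\log_{3/2}(n/2)+2\le4.2\log_2 n$$
features.

Given $X,Y\in\mathcal D_t$, we can therefore lock $[n]$ in $X$ by a set $F$, and in $Y$ by a disjoint set $F'$. Let $W$ agree with the first witness on $F$ and with the second on all other features. Then $W\in\mathcal D_t$, and Lemma 13(1) applies to both $X$ and $Y$. ∎

### A.3 Proof of Theorem 7

In this subsection, asymptotic notation refers to $p\to\infty$ with $k$ and $\gamma$ fixed, uniformly in $n$, $t$ and $X$. We first find, inside an arbitrary database, the records that the construction needs.

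**Lemma 15.** Let $t$ be balanced, $X\in\mathcal D_t$ and $q\ge1$. Put $\theta=(2k)^{-k}$, $K=\lceil2q/\theta\rceil$ and $\eta=\theta2^{-K-1}$. Among any $K$ features there is a set $B$ of $q$ features such that, for each $a\in[k]$, at least $\eta n$ individuals have level $a$ in every feature of $B$.

*Proof.* Draw individuals $I_1,\dots,I_k$ independently and uniformly. Call a feature good if $I_a$ has level $a$ in it for every $a$. Each feature is good with probability at least $\theta$. Hence, with probability at least $\theta/2$, at least $\theta K/2\ge q$ of the $K$ features are good.

Some fixed $q$-set $B$ is therefore entirely good with probability at least $\eta$. This probability is the product of the $k$ proportions in the statement, so each is at least $\eta$. ∎

**Lemma 16.** Under the hypotheses of Theorem 7, let $X\in\mathcal D_t$, and let $F$ contain at least $(1-\gamma/2)p-1$ features. Then $F$ locks two sets whose complements are disjoint and together contain at most $n/(6k)$ individuals.

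*Proof.* Let $b=\lfloor p/\log^2p\rfloor$, so that $b\log b=o(p)$ and $\log b=(1-o(1))\log p$. By Lemma 2, after permuting rows, there is an invertible $H\in\{0,1\}^{b\times b}$ with
$$\rho:=\Vert H^{-1}e_1\Vert_1=b^{(1/2+o(1))b}.$$
Put $\Delta=|\det H|\le b!$. The vector $\Delta H^{-1}e_1$ is integral.

Set aside $\lfloor\gamma p/4\rfloor$ *spare* features of $F$. From the rest, repeatedly extract disjoint blocks by Lemma 15 with $q=b+k-2$. Since $K=O(b)$, this yields at least $(1-3\gamma/4-o(1))p/b$ blocks, and $\log(1/\eta)=O(b)$.

Divide each block into $b-1$ *main* features and $k-1$ *link* features. A block will be used at most $k-1$ times. It carries a forest on $[k]$, initially without edges, that gains one edge per use.

**Amplification step.** Suppose that the current locked set satisfies
$$k\Delta\le|S|\le\eta n/(\rho+1). \tag{2}$$
Take a block used fewer than $k-1$ times, and one of its unused link features. Let $a$ be the most frequent level of this feature within $S$. Let $h$ be the largest multiple of $\Delta$ not exceeding the number of members of $S$ at that level. Then $|S|/(2k)\le h\le|S|$. The block's forest is not yet connected, so we can choose $a'$ outside the component of $a$ and add the edge $\{a,a'\}$.

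Index the first row of $H$ by the link feature and the other rows by the main features. Let $z=-hH^{-1}e_1\in\mathbb Z^b$, and modify the witness as follows.

- Change the link feature from $a$ to $a'$ for $h$ members of $S$.
- For each $l$ with $z_l>0$, recruit $z_l$ new individuals who have level $a$ throughout the block. Change their level to $a'$ in the features where column $l$ of $H$ has a 1.
- For each $l$ with $z_l<0$, do the same with $|z_l|$ new individuals and with $a$ and $a'$ interchanged.

There are $h\rho$ recruits. Since $|S|+h\rho\le\eta n$, enough distinct individuals are available outside $S$. The margins are preserved because $he_1+Hz=0$.

We check the conditions of Lemma 13(3). For (a), only the main features need attention, since the link feature was unused. In a main feature, each entry has been changed at most once, along an edge of the forest. The changes within a neutral set form a circulation on this forest, so their net flow on every edge is zero. Undoing the changes along the new edge therefore leaves the set neutral.

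For (b), consider a neutral set of recruits with $c_l$ members from group $l$. It satisfies $\sum_l c_l\operatorname{sgn}(z_l)He_l=0$. Since $H$ is invertible, the set is empty.

The enlarged set is thus locked, and its size is at least $|S|\rho/(2k)$.

**Reaching almost everyone.** Start from a singleton. Apply Lemma 14(1) with spare features until $|S|\ge\min(k\Delta,n/2)$, which takes $O(b\log b)$ features. Then amplify for as long as (2) holds. The blocks cannot run out, because using each of them $k-1$ times would give
$$|S|\ge\left(\frac{\rho}{2k}\right)^{(k-1)(1-3\gamma/4-o(1))p/b}=p^{(1-3\gamma/4-o(1))(k-1)p/2}>n .$$
We therefore reach $|S|>\eta n/(\rho+1)$. This inequality also holds if the first phase ended with $|S|\ge n/2$.

Another $O(b\log b)$ applications of Lemma 14(1) leave at most $n/(6k)$ individuals outside $S$. Lemma 14(2) then gives the two sets. Only $o(p)$ spare features have been used. ∎

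*Proof of Theorem 7.* Partition the features into $\lceil2/\gamma\rceil$ groups of size at most $\gamma p/2+1$. We can pass between any two databases in $\mathcal D_t$ by replacing one group at a time. It therefore suffices to join $X$ and $Y$ in four steps when they agree on the complement $F$ of one group.

Let $C$ and $C'$ be the two complements given by Lemma 16. Choose $W\in\mathcal D_t$ that agrees with $X$ on the features $F$, with $X$ on the individuals $C$, and with $Y$ on the individuals $C'$. This is possible because at most $n/(6k)\le N$ entries are prescribed in each remaining feature, while every count is at least $N$. By Lemma 13(2), $W$ is within two steps of both $X$ and $Y$. ∎

### A.4 Proof of Proposition 8

We use the standard decomposition into circuits (see Sturmfels, 1996, Chapter 4). Encode a record by its $m$ indicators for levels $1,\dots,k-1$ of each feature. Given two neighbors, let the columns of $E$ be the distinct nonzero differences of their encoded records, and let $z$ list the multiplicities. There are at most $k^{2p}$ columns, and $Ez=0$.

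Consider a square submatrix $Q$ of $E$, of order $s\le m$. Let $Q_j$ consist of its $s_j\le k-1$ rows that belong to feature $j$. Each column of $Q_j$ has at most one $1$, at most one $-1$ and zeros elsewhere, so $Q_j$ is totally unimodular. Fischer's inequality and the Cauchy–Binet formula give
$$\det(Q)^2\le\prod_j\det(Q_jQ_j^\top)\le\prod_j\binom{s}{s_j}\le\binom{m}{k-1}^p,$$
where the last step uses $k-1\le m/2$.

Each extreme ray of the cone $\{c\ge0:Ec=0\}$ is supported on a minimal dependent set of columns. By Cramer's rule, it has an integer generator with at most $m+1$ nonzero entries, each the absolute value of a minor of $E$. By Carathéodory's theorem, $z=\sum_l\lambda_lc_l$ for at most $k^{2p}$ such generators, with $\lambda_l\ge0$.

If some $\lambda_l>1$, then $c_l$ describes a nonempty proper neutral subset of the disagreement set. So every $\lambda_l\le1$, and $\Vert z\Vert_1\le g$. The second bound on $g$ follows from $\binom m{k-1}\le(ep)^{k-1}$.

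The tables of neighbors thus differ by at most $2g$ in $\ell_1$. The Laplace mechanism and Proposition 5 give the remaining claims. ∎

### A.5 Proof of Corollaries 9 and 12

A regular $f$ has $f(1/2)<1/2$ by convexity. Hence $f(1-u)\le u$ for some $u\in(0,1/2)$. Write $u=1/(1+e^\epsilon)$. The function $f_{\epsilon,0}$ interpolates linearly between $(0,0)$, $(1-u,u)$ and $(1,1)$, so $f\le f_{\epsilon,0}$. Proposition 8 therefore gives consistent release whenever $k^pg=o(n)$. For fixed $k$, we have $k^pg\le p^{(k-1)p/2}e^{O(p)}$. For $p=2$, we have $k^2g\le k^74^k$.

For the lower bounds, Theorems 7 and 11 give (1) with a constant $c$. Split each of two features into sides as in Lemma 14, and count the individuals who are on the first side of both. The extreme values of this count over $\mathcal D_t$ differ by the smallest of the four side sizes, which is at least $n/3$. Let $X$ and $Y$ attain them.

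Consistent release would give tests with $\mathbb E\psi(M(X))\to1$ and $\mathbb E\psi(M(Y))\to0$, by Markov's inequality. This contradicts (1), because $f^{\circ c}(1/2)>0$. ∎

### A.6 Proof of Proposition 10

Code the levels as $0$ and $1$, so that each changed record makes a nonzero move in $\{-1,0,1\}^2$. All four cells change by the same absolute amount. We may therefore apply any symmetry of the square and examine the cell $11$. Only nonnegative moves can enter it, and only nonpositive moves can leave it.

If two moves are opposite, they are the only moves. Then at most one person enters the cell and at most one leaves.

Otherwise some move is diagonal. By symmetry, the diagonal moves are $a\ge1$ copies of $(1,1)$ and $b\le a$ copies of $(1,-1)$. The others must be $a+b$ copies of $(-1,0)$ and $a-b$ copies of $(0,-1)$. These moves split into $b$ neutral sets of the form $\{(1,1),(1,-1),(-1,0),(-1,0)\}$ and $a-b$ of the form $\{(1,1),(-1,0),(0,-1)\}$. Hence $a=1$. Exactly one person enters the cell, and at most two leave. ∎

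### A.7 Proof of Theorem 11

**Lemma 17.** Let $X,Z\in\mathcal D_t$ agree outside a disjoint union $S=\{i_0\}\cup S_1\cup\dots\cup S_r$, with $|S|\ge2$. Suppose that for each $l$, some level of some feature is occupied in $X$ by all of $S_l$, and in $Z$ by no member of $S_l\cup\dots\cup S_r$. Then $X$ and $Z$ are neighbors.

*Proof.* Let $J\subseteq S\setminus\{i_0\}$ be nonempty, and let $S_l$ be the first set that it meets. Then $J$ has a member at the corresponding level in $X$ and none in $Z$, so it is not neutral. Taking complements shows that $S$ has no nonempty proper neutral subset. In particular, every record in $S$ changes. ∎

This verifies Example 2. For $1\le j\le2k-2$, the level $\ell_j$ loses team $j$ and gains $\mathsf F_j+\mathsf F_{j-1}=\mathsf F_{j+1}$ people from earlier teams. The last row and column then keep their totals too. Lemma 17 applies, with team $0$ as $i_0$.

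Now let $t$ be balanced, and put $s=\lceil\log_2N\rceil+16$ and $h=\lceil N/8\rceil$. Call one feature the *column* and another the *row*.

**Lemma 18.** Let $X,Y\in\mathcal D_t$ differ only in the column feature, on a set $D$ of individuals. Suppose that there are distinct rows $u_1,\dots,u_s$, a set $R$ of other rows, and a set $V=\{v_1,\dots,v_s\}$ of $s$ columns such that, in $X$:

1. no member of $D$ has a row in $R\cup\{u_1,\dots,u_s\}$ or a column in $V$;
2. each row $u_j$ has at least $h$ individuals with columns outside $V$;
3. each column $v_j$ has at least $h$ individuals with rows in $R$;
4. some individual $i_0$ has a row in $R$ and a column outside $V$.

Then $X$ and $Y$ have a common neighbor.

*Proof.* Let $h_j=\min(2^{j-1},h)$. Choose sets $P_j$ and $Q_j$, each of size $h_j$, from the individuals in conditions 2 and 3, respectively. Let $w_1,\dots,w_r$ be the rows that meet $D$, and let $D_l$ be the part of $D$ in row $w_l$. These sets and $\{i_0\}$ are pairwise disjoint.

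We construct $Z$ from $X$. For the columns, pair the members of $P_j$ with those of $Q_j$ and exchange their values. For the rows, maintain a pool of individuals awaiting a new row, initially $\{i_0\}$.

- For $j=1,\dots,s$, remove $h_j$ individuals from the pool and assign them to row $u_j$. Then add $P_j\cup Q_j$ to the pool. Before this step the pool has $1+\sum_{l<j}h_l\ge h_j$ members.
- The pool now has more than $16h\ge2N$ members. For $l=1,\dots,r$, remove $|D_l|\le2N$ of them and assign them to row $w_l$. Then add $D_l$ to the pool.
- Assign the remaining $1+\sum_jh_j$ members to the places in $R$ vacated by $i_0$ and the sets $Q_j$.

Then $Z\in\mathcal D_t$. Apply Lemma 17 to the sets
$$P_1,Q_1,\dots,P_s,Q_s,D_1,\dots,D_r,$$
with the levels $u_1,v_1,\dots,u_s,v_s,w_1,\dots,w_r$. Each set occupies its level in both $X$ and $Y$. Among the individuals involved, that level is occupied in $Z$ only by $i_0$ or by members of earlier sets. So $Z$ is a neighbor of both $X$ and $Y$. ∎

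*Proof of Theorem 11.* The hypothesis gives $k\ge50s$. By changing one feature at a time, it suffices to join in 36 steps two databases that differ only in the column feature. Their column values are related by a permutation of the individuals, and every permutation is a product of two involutions. So it suffices to carry out, in 18 steps, any family of column swaps between disjoint pairs of individuals.

Partition the rows into three parts of size at least $\lfloor k/3\rfloor$. A swap involves at most two rows, so we can assign it to a part that it avoids. Process the parts in turn. The swaps assigned to the current part do not alter anyone whose row lies in that part.

Set aside $4s$ rows of the current part, and call the rest $R$. Then $|R|\ge k/3-1-4s\ge k/4$, so $R$ holds at least $kN/4$ individuals. Columns containing fewer than $N/8$ of them account for at most $kN/8$. Each column holds at most $2N$ individuals, so at least $k/16\ge3s$ columns contain at least $h$ individuals from $R$.

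Choose three disjoint sets of $s$ such columns. A swap involves at most two columns, so it avoids one of these sets. Divide the current swaps into three batches accordingly.

Consider the batch that avoids a set $V$. The columns in $V$ hold at most $2Ns$ individuals. A row with fewer than $N/8$ individuals outside $V$ has more than $7N/8$ inside, so there are fewer than $3s$ such rows. Hence $s$ of the rows set aside satisfy condition 2 of Lemma 18. Either of the other two column sets supplies $i_0$.

By Lemma 18, each batch takes at most two steps. There are nine batches in all, which gives 18 steps. ∎
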